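# Chebyshev Approximation by a Straight Line: Exact Optimality Conditions in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lines that locally minimize the largest Euclidean distance to a finite noncollinear point set. In $\mathbf R^3$ we close the gap between the second-order conditions of Streng and Wetterling by a criterion that is both necessary and sufficient. It implies that local optimality, strict or not, is certified by at most eight active points, and by at most six if no two active points are antipodal. Both numbers are sharp. In $\mathbf R^n$, $n\ge4$, no such bound exists. In every dimension, a stationary line that satisfies the small-radius condition of Streng and Wetterling is the unique global minimizer.

*AMS classification:* 41A50, 52A35, 90C30.

*Key words and phrases:* Chebyshev line, Optimality conditions, Alternation, Pinning.

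## 1. Introduction and Motivation

A Chebyshev line of a finite set is the axis of a locally thinnest enclosing cylinder. Streng and Wetterling [9, Theorems 2–4] gave a necessary and a sufficient second-order condition for such a line. They showed that a stationary line satisfies the sufficient one when the radius is small. These results are local, and they give no answer when the second-order term vanishes in a critical direction.

Section 2 contains an exact formula for the constraints. In Section 3 we draw a global conclusion from the small-radius hypothesis, with a constant that is sharp for $n\ge3$. In Section 4 we characterize Chebyshev lines in $\mathbf R^3$ without any nondegeneracy assumption. In Section 5 we deduce that eight active points always certify such a line, and that six suffice in the absence of antipodal points. Section 6 shows that arbitrarily many points may be needed when $n\ge4$.

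A strict Chebyshev line is an isolated transversal of the congruent balls that are centred at the active points and touch it. The balls are said to *pin* the line. For disjoint balls in $\mathbf R^n$, at most $2n-1$ are needed [3], [5], and this is sharp [4]. Our balls may overlap. The best earlier result known to us for this case is due to Goaoc, König and Petitjean [6]: if balls in $\mathbf R^3$ pin a line and no two are externally tangent on it, then at most twelve of them pin it. They also treat ovaloids, which we do not. Our Theorem 3 allows unequal radii and replaces twelve by the sharp value six. Without the tangency hypothesis it gives nine, and the sharp value eight for equal radii.

We borrow the use of Steinitz's theorem from Aronov, Cheong, Goaoc and Rote [1], whose results on orthogonal constraints cover the purely first-order case of Theorem 3. Section 4 adapts the levelled references of de la Vallée Poussin and Remez. The global bound in Section 3 is an elementary comparison with least squares (see [8]), which amounts to weak duality for the relaxation in [10]. A verification criterion for the corresponding problem in metrology is proposed in [11].

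## 2. Statement of the Problem

Let $X=\{x_1,\dots,x_m\}\subset\mathbf R^n$ be noncollinear, and put $F(L)=\max_i\operatorname{dist}(x_i,L)^2$. A (strict) local minimizer of $F$ is called a *(strict) Chebyshev line*. To test a line $L_0$, we take it as the first coordinate axis and write $x_i=(t_i,y_i)\in\mathbf R\times\mathbf R^{n-1}$. We call $t_i$ the *height* of $i$. Let $r=F(L_0)$, and let $\mathcal J=\{i:\|y_i\|^2=r\}$ be the set of active indices. Two active points are *antipodal* if $t_i=t_j$ and $y_i=-y_j$.

For $z=(p,q)\in\mathbf R^{n-1}\times\mathbf R^{n-1}$ put $\kappa=1+\|p\|^2$. Let $L(z)$ be the line with direction $b=(1,p)/\sqrt\kappa$ whose point nearest to the origin is $a=(-p^Tq,q)/\kappa$. This parametrizes the lines not orthogonal to $L_0=L(0)$. Define

$$\ell_i(z)=2(q+t_ip)^Ty_i,\qquad Q_i(z)=\|q+t_ip\|^2-(p^Ty_i)^2,\qquad \omega(z)=\frac{\|p\|^2\|q\|^2-(p^Tq)^2}{1+\|p\|^2}.$$

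**Lemma 1.** *We have $\kappa\,(\operatorname{dist}(x_i,L(z))^2-\|y_i\|^2)=g_i(z)$, where*

$$g_i=Q_i-\ell_i-\omega.\tag{1}$$

*Proof.* The squared distance is $\|x_i\|^2-(b^Tx_i)^2-2a^Tx_i+\|a\|^2$. So the left side equals

$$\kappa t_i^2-(t_i+p^Ty_i)^2+2t_ip^Tq-2q^Ty_i+(\|q\|^2+(p^Tq)^2)/\kappa .$$

The last term is $\|q\|^2-\omega$, and expanding gives (1). ∎

We treat ordinary and strict minimizers together. The symbol $\succ$ means either $\ge$ throughout (the *weak sense*) or $>$ throughout (the *strict sense*). A set $I\subset\mathcal J$ *pins* $L_0$ if $\max_{i\in I}g_i(z')\succ0$ for all small $z'\ne0$. Thus $L_0$ is a Chebyshev line, or a strict one, iff $\mathcal J$ pins it in the corresponding sense.

We say that $I$ *blocks* a direction $z\neq0$ if the same inequality holds for all small $z'\ne0$ in some open cone containing $z$. The blocked directions form an open set. By compactness, $I$ pins $L_0$ iff it blocks every direction. All directions outside the critical cone

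$$K(I)=\{z:\ell_i(z)\ge0\ \ (i\in I)\}$$

are blocked. An index is *tight* at $z$ if $\ell_i(z)=0$. For $z\in K(I)$, the set $I$ blocks $z$ iff its tight part $I_z$ does.

## 3. Second-Order and Global Optimality Conditions

Let $\Lambda(I)$ be the polytope of vectors $\lambda\ge0$ supported on $I$ with $\sum\lambda_i=1$ and $\sum\lambda_i\ell_i=0$. The last equation says that $\sum\lambda_iy_i=\sum\lambda_it_iy_i=0$, so these are the multipliers of the first-order conditions in [9].

The support $C$ of a vertex $\lambda$ is called a *circuit*. Its forms $\ell_i$ positively span a space of dimension $|C|-1$, and they vanish on $K(I)$. Put

$$Q_C=\sum_{i\in C}\lambda_iQ_i,\qquad v_I(z)=\max_{C\subset I}Q_C(z)=\max_{\lambda\in\Lambda(I)}\sum\lambda_iQ_i(z),$$

with $v_I=-\infty$ if there is no circuit. The second-order conditions of [2] and [9] take the following form.

**Lemma 2.** *Let $0\ne z\in K(I)$.*

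(a) *A circuit $C\subset I$ with $Q_C(z)>0$ blocks $z$ and $-z$.*

(b) *If $v_I(z)<0$, then $I$ does not block $z$.*

(c) *If $v_I(z)=0$, there is a $u$ with $g_i(sz+s^2u)\le O(s^3)$ as $s\downarrow0$, for all $i\in I_z$.*

*Proof.* Part (a) follows from $\sum\lambda_ig_i=Q_C-\omega$, since $\omega$ is of fourth order. By Farkas's lemma, for each real $\beta\ge v_I(z)$ there is a $u$ with $Q_i(z)-\ell_i(u)\le\beta$ for all $i\in I_z$. Then $g_i(sz+s^2u)\le\beta s^2+O(s^3)$, which gives (b) and (c). ∎

For $\lambda\in\Lambda(\mathcal J)$ put

$$\bar t=\sum\lambda_it_i,\qquad \sigma^2=\sum\lambda_i(t_i-\bar t)^2,\qquad S=\sum\lambda_iy_iy_i^T .$$

The spectral norm of $S$ satisfies $\|S\|\le\operatorname{tr}S=r$. Theorem 4 of [9] gives strict local optimality for $r<r_0$, where $r_0\le\sigma^2$, with equality when the origin lies on the line.

**Theorem 1.** *Let $\lambda\in\Lambda(\mathcal J)$ and $\bar x=(\bar t,0)$. Every line $L$ at angle $\theta$ to $L_0$ satisfies*

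$$F(L)\ge r+\operatorname{dist}(\bar x,L)^2+(\sigma^2-\|S\|)\sin^2\theta .$$

*Hence $L_0$ is the unique global minimizer if $\|S\|<\sigma^2$, and in particular if $r<\sigma^2$. For $n\ge3$ and any $c>1$, the condition $r<c\sigma^2$ does not imply even local optimality, even when $\lambda$ is unique.*

*Proof.* With weights $\lambda_i$, the points have mean $\bar x$ and covariance matrix $V=\operatorname{diag}(\sigma^2,S)$. If $b$ is a unit direction of $L$, then

$$F(L)\ge\sum\lambda_i\operatorname{dist}(x_i,L)^2=\operatorname{dist}(\bar x,L)^2+\sigma^2+r-b^TVb .$$

Now use $b^TVb\le\sigma^2\cos^2\theta+\|S\|\sin^2\theta$.

For the last assertion take $T>1$, heights $-T,-1/T,1/T,T$, and

$$y_i=(-1)^i\sqrt{r/(1+t_i^2)}\,(-t_i,1)\qquad(1\le i\le4),$$

with zeros appended if $n>3$. The only multiplier is $\lambda=(1,T,T,1)/(2T+2)$, and $\sigma^2=(T^2-T+1)/T$. All four indices are tight at $p=(0,1)$, $q=(1,0)$. There

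$$v_{\mathcal J}=\sigma^2/\beta-r\beta,\qquad \beta=(T^2-T+1)/(T^2+1).$$

By Lemma 2(b), $L_0$ is not a Chebyshev line when $r>\sigma^2/\beta^2$. Finally, $\beta\to1$ as $T\to\infty$. ∎

## 4. Necessary and Sufficient Conditions in $\mathbf R^3$

In this section and the next, $n=3$. We also allow the radii $\|y_i\|>0$ $(i\in\mathcal J)$ to differ. The inequality $g_i(z)\le0$ then says that $L(z)$ meets the ball with centre $x_i$ that touches $L_0$.

The form $\ell_i$ corresponds to the rank-one matrix $(1,t_i)^Ty_i^T$. If two forms are positive multiples of each other, their balls are nested, and we discard the larger one. A circuit with two elements is called a *pair*. It consists of two balls externally tangent on $L_0$, or, for equal radii, of two antipodal points.

The plane spanned by nonproportional forms $\ell_i,\ell_j$ is of one of three types.

- *Transverse:* $t_i=t_j$. Where all forms of the plane vanish, each $\ell_k$ in it has $Q_k=-(p^Ty_k)^2$.
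- *Axial:* $y_i$ and $y_j$ are parallel. Where all forms of the plane vanish, each $\ell_k$ in it has $Q_k=\|q+t_kp\|^2$.
- *Mixed:* neither holds. The only rank-one matrices in the plane are the multiples of $\ell_i$ and of $\ell_j$.

A circuit with three elements spans a transverse or an axial plane. Therefore

$$Q_C(z)\ne0\quad\text{if $|C|=3$ and $C$ is tight at $z\ne0$.}\tag{2}$$

Fix a direction $z=(p,q)$. If $p=0$, all $Q_i(z)$ are positive and Lemma 2 decides whether $z$ is blocked. So let $p\ne0$ and put $W=\{(p',q'):p^Tp'=0\}$. The points $s(z+w)$, with $s>0$ and $w\in W$ small, fill an open cone around $z$.

Call $z$ *skew* if $p$ and $q$ are independent. The functions (1) are preserved, up to a positive factor, by orthogonal maps of $\mathbf R^2$, by the substitution $t_i\to t_i-c$, $q\to q+cp$, and by a common scaling of $t_i,y_i,q$. After also rescaling $z$, we may thus assume that a skew direction is $p=(0,1)$, $q=(1,0)$. The tight indices then have $y_i=\mu_i(-t_i,1)$, where $\mu_i=p^Ty_i\ne0$. We identify $w=((\eta,0),(\xi,\zeta))\in W$ with the polynomial $\pi(t)=\zeta-\xi t-\eta t^2$. For tight $i$,

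$$\ell_i(w)=2\mu_i\pi(t_i).$$

At most two tight indices share a height, and then they form a pair. For such a pair $P=\{i,j\}$ at height $t$,

$$Q_P(z+w)=(1+\xi+t\eta)^2+(\zeta+t)^2-|\mu_i\mu_j|(1-t\eta)^2 .$$

Call $P$ *degenerate* if $Q_P(z)=0$, that is, if $|\mu_i\mu_j|=1+t^2$. For a degenerate pair, substitution gives

$$Q_P(z+w)=-(1+t^2)(2+\xi)\,\pi'(t)\qquad\text{whenever }\pi(t)=0.\tag{3}$$

We order the tight indices by height. Within a pair, the index with $\mu_i<0$ comes first.

**Definition.** A *reference* at $z$ is a set $G$ of four tight indices such that $Q_C(z)=0$ for every circuit $C\subset G$, and one of the following holds:

- $G$ is a circuit;
- $z$ is skew and the signs of $p^Ty_i$ alternate along $G$.

An alternating set with four distinct heights is a circuit, by the formula for the third divided difference. So the circuits of a reference are either the reference itself, or one pair, or two pairs.

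Let $B=\{w\in W:\|w\|\le\delta\}$, with $\delta>0$ sufficiently small.

**Lemma 3.** *Let $0<s\le\delta$. Let $d_i$ be the mean of the gradient of $w\mapsto g_i(s(z+w))$ over a segment in $B$, possibly a single point.*

(a) *If $G$ is a reference, the $d_i$ $(i\in G)$ positively span the dual space $W^*$.*

(b) *Let $z$ be skew, and let $G$ be a set of at most four tight indices whose pairs are all degenerate. If $0\in\operatorname{conv}\{d_i:i\in G\}$, then $|G|=4$ and the signs of the $\mu_i$ alternate.*

*Proof.* For a circuit $G$, part (a) follows from $d_i/s=-\ell_i+O(s)$.

Now let $z$ be skew. The functional $e_i=-d_i/(2s\mu_i)$ is $\pi\mapsto\pi(t_i)$ up to $O(s)$. Let $P=\{i,j\}$ be a degenerate pair at height $t$, with $\mu_i<0<\mu_j$. Then $e_j-e_i$ is a negative multiple of the mean gradient of $Q_P(z+w)-\omega(s(z+w))/s^2$. By (3), this gradient is

$$\pi\mapsto-2(1+t^2)\pi'(t)+c\,\pi(t)$$

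up to $O(\delta)$, for some constant $c$. So subtracting a multiple of $e_i$ from $e_j$ and multiplying by a positive number turns $e_j$ into $\pi\mapsto\pi'(t)$, up to $O(\delta)$.

Hence any three or fewer of the $e_i$ $(i\in G)$ are independent. The determinant of any three, taken in order, has the sign of an ordinary or confluent Vandermonde determinant, which is positive. By Cramer's rule, four of them satisfy a single linear relation, with strictly alternating coefficients. The corresponding relation among the $d_i$ has coefficients of one sign iff the $\mu_i$ alternate. ∎

**Lemma 4.** *For each reference $G$ at $z$ there are functions $w_G(s)\in W$ and $\varphi_G(s)$, analytic at $s=0$, with $w_G(0)=0$, $\varphi_G(s)=O(s^3)$, and*

$$g_i(s(z+w_G(s)))=\varphi_G(s)\qquad(i\in G).\tag{4}$$

*For small $s>0$ and every $w\in B$ other than $w_G(s)$,*

$$\min_{i\in G}g_i(s(z+w))<\varphi_G(s)<\max_{i\in G}g_i(s(z+w)).\tag{5}$$

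*Proof.* Put $\varphi_G=s^2\psi$. After division by $s$, the equations (4) read

$$sQ_i(z+w)-\ell_i(w)-\omega/s=s\psi ,$$

where $\omega=\omega(s(z+w))$ is $s^4$ times an analytic function. For each circuit $C\subset G$, replace one of its equations by $Q_C(z+w)-\omega/s^2=\psi$. The new system is equivalent to the old one for $s\neq0$. At $s=0$ it has the solution $(w,\psi)=(0,0)$.

Its linearization in $(w,\psi)$ is nonsingular there. Indeed, if $G$ has one circuit, the three retained forms $\ell_i$ are independent. If $G$ consists of pairs at heights $t_1,t_2$, the linearized equations are

$$\pi(t_k)=0,\qquad \psi=-2(1+t_k^2)\pi'(t_k)\qquad(k=1,2).$$

They force $\pi=0$, since a quadratic has slopes of opposite signs at its two zeros. So the implicit function theorem applies.

Finally, (5) follows from Lemma 3(a) for the segment from $w_G(s)$ to $w$. ∎

If the reference $G$ is a circuit, it is also a reference at $-z$, and its function there is $\varphi_G(-s)$.

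**Lemma 5.** *Suppose $I$ blocks a skew direction $z\in K(I)$ with $v_I(z)=0$. Let $w\in W$, $\|w\|\le1$, satisfy $\ell_i(w)\ge0$ for $i\in I_z$ and $Q_P(z+w)\le0$ for all pairs $P\subset I$. Then $w=0$.*

*Proof.* Suppose $\pi\ne0$. We have $\mu_i\pi(t_i)\ge0$ on $I_z$, so $\pi$ vanishes at the height of every pair. By (3), $\pi'\ge0$ at the height of every degenerate pair. If $\pi$ has a double zero $t_0$, add to it a small positive multiple of $t-t_0$. This preserves the inequalities $\mu_i\pi(t_i)\ge0$. We may therefore assume that $\pi'>0$ at every degenerate pair.

For small $\varepsilon>0$, the direction $z'=z+\varepsilon w$ lies in $K(I)$. Its tight indices belong to $I_z$ and occupy at most two heights, so every circuit of $I$ is a pair. Each pair has $Q_P(z')<0$, by (3) if it is degenerate and by continuity otherwise. By Lemma 2(b), $z'$ is not blocked. This is impossible, because the blocked directions form an open set. ∎

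**Theorem 2 (Exact Optimality Conditions).** *Let $n=3$. A set $I$ blocks a direction $z\in K(I)\setminus\{0\}$ if and only if one of the following holds:*

(i) *$v_I(z)>0$;*

(ii) *$v_I(z)=0$, and $I$ contains a reference $G$ at $z$ with $\varphi_G(s)\succ0$ for all small $s>0$.*

*In case (ii), $G$ alone blocks $z$. In particular, $L_0$ is a Chebyshev line (a strict Chebyshev line) if and only if (i) or (ii) holds in the weak (strict) sense for $I=\mathcal J$ and every nonzero $z\in K(\mathcal J)$.*

*Proof.* Sufficiency follows from Lemma 2(a) and (5). For necessity we may assume, by Lemma 2(b), that $I=I_z$ blocks $z$ and that $v_I(z)=0$. Then $p\ne0$.

*Step 1: if $z$ is not skew, every circuit $C\subset I$ with $Q_C(z)=0$ has four elements.* A tight circuit has at most four elements, so by (2) we need only exclude pairs. Normalize to $p=(0,1)$, $q=0$. Then

$$t_i\,p^Ty_i=0,\qquad Q_i(z)=t_i^2-(p^Ty_i)^2\qquad(i\in I).$$

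Suppose a pair $P$ has $Q_P(z)=0$. It then has height $0$, its forms are multiples of the coordinate $q_1$, and both its members have $Q_i(z)=0$.

An index with $t_i\ne0$ has $y_i=(\alpha_i,0)$, and its form is $2\alpha_i(q_1+t_ip_1)$. If the numbers $\alpha_it_i$ took both signs, two such indices together with $P$ would carry a multiplier with $\sum\lambda_iQ_i(z)>0$. So there are arbitrarily small $\varepsilon\neq0$ with $\varepsilon\alpha_it_i>0$ for all these indices.

At $z'=((\varepsilon,1),0)$ we then have $\ell_i>0$ if $t_i\ne0$, while $\ell_i=0$ and $Q_i<0$ if $t_i=0$. Thus directions arbitrarily near $z$ are not blocked, a contradiction.

*Step 2: the minimizers on a slice are interior.* For small $\delta\le1$ and all small $s>0$,

$$\Phi(s):=\min_{w\in B}\max_{i\in I}g_i(s(z+w))\succ0 .$$

In Lemma 2(c) we may take $u\in W$, so $\Phi(s)=O(s^3)$. Let $w(s)$ be a minimizer, and let $w^*$ be a limit point of $w(s)$ as $s\downarrow0$. Dividing $g_i\le\Phi$ by $s$ gives $\ell_i(w^*)\ge0$. Dividing $Q_P-\omega\le\Phi$ by $s^2$ gives $Q_P(z+w^*)\le0$ for every pair $P\subset I$.

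If $z$ is skew, Lemma 5 gives $w^*=0$. Otherwise $I$ contains a circuit with four elements, by Step 1. Its forms positively span $W^*$, and again $w^*=0$. Hence $w(s)\to0$.

*Step 3: extraction of a reference.* At an interior minimizer, $0$ is a convex combination of the gradients of the functions attaining the maximum. By Carathéodory's theorem, a set $G$ of at most four indices suffices. Choose a sequence $s\downarrow0$ along which $G$ is constant.

Dividing the gradients by $s$ and passing to the limit shows that $G$ contains a circuit. Every circuit $C\subset G$ satisfies

$$Q_C(z+w(s))=(\Phi(s)+\omega)/s^2\to0,$$

so $Q_C(z)=0$. By Step 1 or Lemma 3(b), $G$ is a reference.

The $g_i$ $(i\in G)$ are equal at the minimizer, so (5) gives $w(s)=w_G(s)$. Thus $\varphi_G(s)=\Phi(s)\succ0$ along the sequence. By analyticity, $\varphi_G(s)\succ0$ for all small $s>0$. ∎

**Example 1.** The set $\{(0,\pm1,0),(1,0,\pm1)\}$ is the case left undecided in [9, Example 1]. At $p=(1,-1)$, $q=(0,1)$ all $\ell_i$ and $Q_i$ vanish. The four points form a reference with $w_G=0$ and $\varphi_G(s)=-s^4/(1+2s^2)$. Hence the first axis is not a Chebyshev line.

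## 5. An Analysis of the Number of Points Needed

Let $K=K(\mathcal J)$, let $\mathcal J_+$ be the union of all circuits, and let $N$ be the space of linear forms vanishing on $K$. By linear programming duality, the forms of $\mathcal J_+$ positively span $N$, and all other $\ell_i$ are positive on the relative interior of $K$. Call $I\subset\mathcal J_+$ *complete* if its forms positively span $N$. In that case $K(I)$ is the linear hull of $K$.

Steinitz's theorem (see [1, Theorem 4]) says that a set positively spanning $\mathbf R^c$ has a subset of at most $2c$ elements that does so. Applied in a quotient space, it gives the following.

**(S)** If the forms of $I\subset\mathcal J_+$ positively span a subspace of codimension $c$ in $N$, then $I$ can be completed by at most $2c$ indices.

**Theorem 3.** *Let $n=3$, and suppose $\mathcal J$ pins $L_0$ in the weak or the strict sense. Then $L_0$ is pinned in the same sense by a subset with at most*

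(a) *six elements, if $\mathcal J$ contains no pair;*

(b) *eight elements, if the radii are equal;*

(c) *nine elements in all cases.*

*In particular, a line is a (strict) Chebyshev line for $X\subset\mathbf R^3$ iff it is one for some set of at most eight active points.*

*Proof.* By Lemma 2(b) there is a circuit, so $\dim K\le3$.

**Case $\dim K=0$.** Every complete set pins $L_0$, and (S) gives one with at most eight elements. Suppose there is no pair. If some circuit has four or five elements, (S) gives at most six. Otherwise $N$ is spanned by the planes of the three-element circuits. A transverse and an axial plane span only three dimensions, so two distinct planes of the same type occur. These are complementary, and their two circuits form a complete set.

**Case $\dim K=3$.** Here $\mathcal J_+$ is a pair $P$. In suitable coordinates $K(P)=E=\{q_1=0\}$, and $Q_P=q_2^2-c^2p_1^2$ on $E$, with $c>0$. So $P$ blocks every direction outside $D\cup(-D)$, where

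$$D=\{z\in E:|q_2|\le cp_1\}.$$

We show that $P$ and at most three further indices block all directions in $D$. The same argument applies to $-D$, giving eight in total.

Suppose first that $K\cap D$ contains some $z\ne0$. By Theorem 2, a reference $G$ blocks $z$. Since $P$ is the only circuit, $G\supset P$ and $z$ is skew. In particular $-z\notin D$. If $z'\in K(G)\cap D$ were not a multiple of $z$, a positive multiple of $z+\varepsilon z'$ would contradict Lemma 5 for $G$. Hence $K(G)\cap D$ is the ray of $z$, and $G$ blocks all of $D$.

Suppose next that $K\cap D=\{0\}$. In $E^*$, let $A$ be the cone generated by the $\ell_i$ $(i\notin P)$, and let $D^*$ be the cone generated by $cp_1\pm q_2$. The cone $A$ is pointed, and $A+D^*=E^*$. The relative interior of a sum of convex sets is the sum of their relative interiors [7, Corollary 6.6.2]. So there is an $f\in\operatorname{ri}A$ with $-f\in\operatorname{ri}D^*$. Then $f\le0$ on $D$, with equality only on the edge $\{q=0,\ p_1=0\}$.

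Some $\ell_j$, $j\notin P$, does not vanish on this edge. For some $\alpha>0$, the form $f-\alpha\ell_j$ lies on the relative boundary of $A$. It is therefore a nonnegative combination of at most two generators $\ell_k,\ell_l$. Any $z\in D\cap K(\{j,k,l\})$ now has $f(z)=\ell_j(z)=0$, so $z=0$.

**Case $\dim K=2$.** The plane $N$ is not transverse, for otherwise $v_{\mathcal J}<0$ at a generic point of $K$.

If $N$ is axial, take a complete set of at most four indices. It has at least two heights and carries a multiplier with all entries positive. On its critical cone, $\sum\lambda_iQ_i=\sum\lambda_i\|q+t_ip\|^2$ is positive away from $0$. So this set pins $L_0$.

If $N$ is mixed, $\mathcal J_+$ consists of two pairs. The cone $K$ has at most two boundary rays. By Theorem 2, each is blocked by a pair or by a reference, and every reference contains a pair. So for each boundary ray we can choose one or two tight indices outside $\mathcal J_+$ which, together with $\mathcal J_+$, block it.

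Let $I$ consist of $\mathcal J_+$ and the chosen indices, so that $|I|\le8$. Each chosen index defines the side of $K$ on which it is tight, so $K(I)=K$. In the relative interior of $K$ only $\mathcal J_+$ is tight. Hence $I$ blocks these directions too.

**Case $\dim K=1$.** Let $0\ne z\in K$. If $Q_C(z)>0$ for a circuit $C$, completing $C$ gives a pinning set of at most $|C|+2(4-|C|)\le6$ indices. So assume $v_{\mathcal J}(z)=0$.

A reference at $z$ or $-z$ that is a circuit is complete. A reference containing a pair $P$ can be completed by at most two indices. Indeed, modulo the forms of $P$, the space $N$ is a plane in which the other two forms are opposite or independent. In the first case use (S). In the second, write minus their sum as a nonnegative combination of two forms.

If $K$ is a ray, take a reference blocking $z$, complete it, and add an index with $\ell_i(z)>0$. This gives at most seven indices, and five if there is no pair.

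Now let $K$ be a line, so that all indices are tight. Take references $G_+$ and $G_-$ blocking $z$ and $-z$. If one of them is a circuit, their union pins $L_0$. If they share a pair, their union has at most six elements and can be completed by two more. In both cases eight indices suffice.

Otherwise $z$ is skew, and there are distinct degenerate pairs $P\subset G_+$ and $P'\subset G_-$. Since $P'\not\subset G_+$, the set $G_+$ has an index at a third height. The forms of $P\cup P'$ positively span a plane in $N$, and the form of that index lies off this plane. So one more index completes $G_+\cup G_-$. This proves (c).

*Equal radii.* For (b), only the last situation remains. Let $\rho$ be the radius in the coordinates of Section 4. Degeneracy means $\mu_i^2=1+t_i^2$, that is, $\rho=1+t_i^2$. So $P$ and $P'$ have heights $\pm T$ with $T>0$, and $Q_i(z)=0$ on $P\cup P'$. For every index, $g_i(sz)=s^2Q_i(z)-\omega(sz)$, and $\omega(sz)>0$. Since $\mathcal J$ pins $L_0$, some index $j$ has $Q_j(z)>0$.

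Suppose $g_i(s(z+w))\le0$ on $P\cup P'$, where $w$ and $s\ne0$ are small and $s$ has either sign. By (1), and then by (3),

$$\pi(\pm T)=O(|s|\,\|w\|+|s|^3),\qquad \pi'(\pm T)\ge-O(\|w\|^2+|s|\,\|w\|+s^2).$$

No nonzero polynomial of degree at most two has $\pi(\pm T)=0$ and $\pi'(\pm T)\ge0$. By compactness of the unit sphere of $W$, it follows that $\|w\|=O(\|w\|^2+|s|\,\|w\|+s^2)$. Hence $w=O(s^2)$, and

$$g_j(s(z+w))=s^2Q_j(z)+O(s^3)>0 .$$

Thus $P\cup P'\cup\{j\}$ blocks $z$ and $-z$. Since $j$ lies at a third height, one more index completes this set. This proves (b).

*No pairs.* For (a), it remains to treat the case where $K$ is a line and $v_{\mathcal J}(z)=0$. All references are now circuits. Choose a reference $G$ at $z$ for which the order $\nu\in\{3,4,\dots,\infty\}$ of the zero of $\varphi_G$ at $0$ is largest. We read $O(s^\infty)$ as $0$. Put

$$z(s)=s(z+w_G(s)),\qquad\gamma_i(s)=g_i(z(s)),\qquad I=\{i\in\mathcal J:\gamma_i(s)=O(s^\nu)\}\supset G .$$

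For $u\in W$ with $u=O(s)$,

$$g_i(z(s)+u)=\gamma_i(s)-\ell_i(u)+O(|s|\,\|u\|).\tag{6}$$

Let $C\subset I$ be a circuit with multiplier $\lambda$. From $\sum\lambda_i\gamma_i=s^2Q_C(z)+O(s^3)$ we get $Q_C(z)=0$. By (2), $C$ has four elements, so it is a complete reference. Now (6) has two consequences.

First, the inequalities $g_i(z(s)+u)\le0$ $(i\in C)$ force $u=O(s^\nu)$. Second, the map $(u,\varphi)\mapsto(\varphi+\ell_i(u))_{i\in C}$ is invertible, so the solution of (4) for $C$ also has $u=O(s^\nu)$. Summing with weights $\lambda_i$ gives

$$\varphi_C(s)=\sum\lambda_i\gamma_i(s)+O(s^{\nu+1}).\tag{7}$$

By the choice of $G$, the order of $\varphi_C$ is exactly $\nu$.

Call a sign $\tau=\pm1$ *easy* if some $j\notin I$ has $\gamma_j(\tau s)>0$ for small $s>0$. This $\gamma_j$ has order less than $\nu$, so $C\cup\{j\}$ blocks $\tau z$ for every circuit $C\subset I$. If $\tau$ is not easy, then on that side $u=O(s^\nu)$ makes every $g_j$ with $j\notin I$ negative. Hence $I$ blocks $\tau z$, and by Theorem 2 so does a circuit $C_\tau\subset I$.

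Thus six indices suffice if both signs are easy, and five if exactly one is. Suppose neither is easy. If $\nu$ is even or infinite, $C_1$ blocks both directions. If $\nu$ is odd, consider the coefficient of $s^\nu$ in $\sum\lambda_i\gamma_i$ as a linear function on $\Lambda(I)$. By (7), it is nonzero at every vertex, positive at $C_1$, and negative at $C_{-1}$. So it changes sign along some edge of $\Lambda(I)$.

The circuits at the two ends of this edge block $z$ and $-z$. Their union has five elements, because a face of $\Lambda(I)$ with support of size $k$ has dimension $k-4$. This proves (a). ∎

The next two examples show that (a) and (b) are sharp in both senses. We do not know whether nine balls of unequal radii are ever needed.

**Example 2.** Take the six vertices of a right prism over an equilateral triangle, with axis $L_0$ and heights $0$ and $1$. There is no pair, and $K=\{0\}$, so $L_0$ is a strict Chebyshev line. Delete one vertex, by symmetry one at height $1$. Choose $p$ with $p^Ty_i>0$ for the two remaining vertices at height $1$ and $p^Ty_i\ne0$ for those at height $0$. Then $g_i(sp,0)<0$ for all five points and small $s>0$.

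**Example 3.** For $t=0,1,2,3$, take the two points with $y=\pm\rho\,(1,t^2)/\sqrt{1+t^4}$. To first order this is a configuration of eight constraints of the kind used in [1]. The forms $\ell_i$ are multiples, of both signs, of the values of

$$q_1+p_1t+q_2t^2+p_2t^3$$

at the four heights. So $K=\{0\}$, and $L_0$ is a strict Chebyshev line.

Delete one point and let $j$ be its partner. Choose $z$, independent of $\rho$, so that the cubic vanishes at the other three heights and $\ell_j(z)>0$. By Vieta's formulas $p_1/p_2>0$, so $p^Ty_i\ne0$ for all $i$. For large $\rho$, all $Q_i(z)$ are therefore negative. Then $g_i(sz)<0$ for the seven remaining points and small $s>0$.

## 6. Higher Dimensions

Theorem 3 has no counterpart for $n\ge4$, even under the sufficient second-order condition.

**Theorem 4.** *Let $n\ge4$ and $M\ge3$. There are $2M+2$ points in $\mathbf R^n$, all active and no two antipodal, for which $v_{\mathcal J}>0$ on $K(\mathcal J)\setminus\{0\}$. Thus $L_0$ is a strict Chebyshev line for them. It is not a Chebyshev line for any subset of fewer than $M$ points.*

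*Proof.* Let $\theta=\pi/M$ and $u_k=(\cos k\theta,\sin k\theta)$ for $1\le k\le2M$. Choose $h>0$ with

$$\sin^2(\theta/2)<h^2/6<\sin^2\theta .$$

Take the points with $t_k=0$, $y_k=(\sqrt3\,u_k,-1)$, and the two points with $t_\pm=\pm h$, $y_\pm=(0,0,2)$. Append zeros if $n>4$. All points have distance $2$ from $L_0$, and no two are antipodal.

For $1\le k\le M$, the set $C_k=\{k,k+M,+,-\}$ is a circuit with weights $\frac13,\frac13,\frac16,\frac16$. So all $\ell_i$ vanish on $K(\mathcal J)$, which gives $q_1=q_2=q_3=p_3=0$. On this cone, with $\bar p=(p_1,p_2)$,

$$Q_{C_k}(z)=\|q\|^2+\tfrac13h^2\|p\|^2-2(\bar p^Tu_k)^2 .$$

Some $k$ satisfies $|\bar p^Tu_k|\le\|\bar p\|\sin(\theta/2)$. Hence $v_{\mathcal J}(z)>0$ for $z\ne0$.

A subset $I$ with fewer than $M$ elements omits both $k$ and $k+M$ for some $k$. Let $q=0$ and $p=(\bar p,0,\dots,0)$, where $\bar p$ is a unit vector orthogonal to $u_k$. All indices are tight at this $z$. We have $Q_\pm(z)=h^2$, and $Q_j(z)\le-3\sin^2\theta$ for every other $j\in I$. By the third coordinate of $\sum\lambda_iy_i=0$, each $\lambda\in\Lambda(I)$ gives total weight $\frac13$ to the indices $\pm$. Therefore

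$$v_I(z)\le\tfrac13h^2-2\sin^2\theta<0 .$$

By Lemma 2(b), $I$ does not pin $L_0$, even in the weak sense. ∎
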